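\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}

\title{Randomized Smoothing is Universal:\\ Tight Limits on Black-Box Robustness Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing certifies a classifier by counting its votes under noise. Several refinements extract more from the same black box, such as gradients, correlated samples, or votes under a second noise, and the known impossibility results for smoothing do not cover them. We bound the value of \emph{any} such information, in every threat model given by a metric. First, from an arbitrary noise we construct a new noise with the following property. On every base classifier and input where some $N$-query procedure certifies a vote share of $1/2+\gamma$ within radius $r$, counting votes under the new noise certifies radius $\Omega(\gamma^3r/\log N)$. Second, we drop the assumption that the defense smooths at all. Every $N$-query defense that certifies radius $r$ wherever the base classifier is constant on a given neighborhood is matched by randomized smoothing with radius $\Omega(r/\log N)$. For arbitrary norms on $\R^d$, this noise can be made Gaussian at a further cost of $O(\sqrt{\log d})$. All of these logarithmic factors are necessary. For $\ell_q$ attacks with $q\ge2$ and Euclidean neighborhoods the loss disappears: standard Gaussian smoothing is optimal among all black-box defenses up to a factor $1+o(1)$.
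\end{abstract}

\section{Introduction}

A robustness certificate for a classifier at an input $x$ is a radius within which no perturbation changes the prediction. Randomized smoothing \citep{lecuyer,cohen} obtains such certificates while treating the model as a black box. Given a base classifier $f$ with values in $[0,1]$ and a noise distribution $\nu_x$ around each input, it predicts by comparing the vote share
\begin{equation}\label{eq:p}
p(x):=\int f\,d\nu_x
\end{equation}
with $1/2$. For $\nu_x=\cN(x,\sigma^2I)$ and $\Phi$ the normal CDF, \citet{cohen} prove
\begin{equation}\label{eq:cohen}
p(x')\ge\Phi\big(\Phi^{-1}(p(x))-\|x-x'\|_2/\sigma\big),
\end{equation}
which certifies the $\ell_2$ radius $\sigma\Phi^{-1}(p(x))$. Other noises handle sparse, Wasserstein and edit-distance attacks \citep{ablation,wasserstein,rsdel}. Following \citet{levine}, we call a certificate \emph{first-order} if it depends on $f$ only through $p(x)$.

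First-order certificates suffer from a curse of dimensionality. With noise of size $\sigma$ per coordinate and a fixed vote share, the certified $\ell_\infty$ radius in $\R^d$ is $O(\sigma/\sqrt d)$ \citep{blum,kumar,yang}. The bound of \citet{yang} even allows the noise to vary with the input. All of these arguments assume that the certifier sees only vote shares.

This has prompted a search for better information. \citet{levine} determine the best certificate available from $p(x)$ and $\nabla p(x)$, find the gain to be modest, and propose a cheaper statistic based on antipodal samples. They leave open which other spatial information can be exploited efficiently. \citet{mohapatra} observe that the derivatives of all orders determine $p$, so the impossibility results cannot extend to exact higher-order information. \citet{ettedgui} and \citet{dsrs} gather votes under additional noise distributions. The latter certify an $\ell_\infty$ radius of $\Omega(\sigma)$ when $f$ is known to make no errors in a large ball, although in their simulations sampling error suppresses this growth. Each of these works analyzes a particular family of statistics.

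We ask the question for all statistics at once: \emph{with $N$ evaluations of the base classifier, how much better than vote counting can any method be?} Our answer is a factor of order $\log N$, in two senses, and it holds in every metric space.

\begin{itemize}
\item \textbf{Any certificate for a smoothed classifier} (Section~\ref{sec:cert}). After one change of the noise, the first-order certificate recovers every $N$-query certificate up to a factor $O(\log N)$, provided the certified vote share is bounded away from $1/2$. The base classifier is unchanged, and the comparison holds on each classifier and each input separately.
\item \textbf{Any black-box defense} (Section~\ref{sec:def}). The defense may be adaptive, nonlinear and unrelated to smoothing. The radius that it guarantees for locally constant base classifiers is at most $O(\log N)$ times the radius that smoothing guarantees with a constant number of samples.
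\end{itemize}

Section~\ref{sec:gauss} shows that, for norms, Gaussian noise suffices in the second statement up to a factor $O(\sqrt{\log d})$. It also determines the optimal $\ell_2$ and $\ell_\infty$ radii, including the leading constant. In particular, an $\ell_\infty$ radius of $\Omega(\sigma)$ requires $e^{\Omega(d)}$ queries. Section~\ref{sec:tight} shows that the logarithmic factors cannot be improved.

The closest earlier query lower bounds that we know concern specific spaces. \citet{kornowski} show that randomized smoothing is nearly optimal among efficient black-box methods for making the gradient of a function Lipschitz in $\ell_2$. \citet{awasthi} prove lower bounds for local Lipschitz filters on the hypercube. Our second reduction also has relatives in metric geometry. \citet{conroy} turn sparse covers into padded decompositions at a logarithmic cost, and \citet{andoni} turn sketches of norms into embeddings. Our setting provides only a small overlap between pairs of distributions, with no padded balls and no linear structure. Noise that is already stable under shifts, and is supported in a convex body, is studied by \citet{naor}, \citet{guo} and \citet{colbrook}. Our results show that this geometric problem governs all black-box defenses. Ideas borrowed in the proofs are credited where they are used.

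\section{Preliminaries, Assumptions and Notation}

The threat model is a metric space $(\cX,\dist)$, with closed balls $B(x,r)$. A \emph{noise} is a family $\nu=(\nu_x)_{x\in\cX}$ of probability measures on a measurable space $\cZ$, depending on $x$ in any way. Usually $\cZ=\cX$. On a normed space, $\nu$ is \emph{additive} if each $\nu_x$ is the translate of $\nu_0$ by $x$. A \emph{partial noise} may have total mass below one. The missing mass is a blank vote, which counts for no class.

A base classifier is a measurable $f:\cZ\to[0,1]$, the score of the class being certified. The results are unchanged if only hard classifiers are allowed. They also cover multi-class oracles, by reading ``set $f$ to zero on $A$'' as ``give $A$ another label'' in the proofs.

An \emph{$N$-query algorithm}, for an integer $N\ge1$, is a randomized adaptive algorithm that evaluates $f$ at most $N$ times in expectation, for every $f$. It may query anywhere, and its computation is unrestricted apart from measurability.

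\begin{definition}
Fix a noise $\nu$. A \emph{certifier} receives $x$ and $r$, queries $f$, and outputs a number $L$ such that, for every $f$,
\[
\Pr\Big[L>\inf_{y\in B(x,r)}p(y)\Big]\le\frac13 .
\]
It \emph{certifies level $b$ at radius $r$} on $(f,x)$ if $\Pr[L\ge b]\ge2/3$.
\end{definition}

The second-order, dipole and double-sampling certificates all have this form, with failure probabilities much smaller than $1/3$. Robustness corresponds to the threshold $b=1/2$.

We write $\TV(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$. The \emph{overlap} of two probability measures is $\int\min(\mu,\mu')=1-\TV(\mu,\mu')$. Here and below, finitely many measures are identified with their densities relative to a common dominating measure. Every such integrand is homogeneous of degree one, so the choice does not matter.

\begin{definition}
A noise is \emph{$s$-stable} on $\cD\subseteq\cX$ if $\TV(\nu_x,\nu_{x'})\le1/4$ for all $x\in\cD$ and $x'\in B(x,s)$. If $\cD$ is not mentioned, it is all of $\cX$.
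\end{definition}

Under an $s$-stable noise, $p(x)>3/4$ is a first-order certificate of radius $s$. Throughout, $c$ and $C$ denote positive universal constants.

\section{From Higher-Order to First-Order Certificates}\label{sec:cert}

Our first result replaces all certifiers for a given noise by a single new noise.

\begin{theorem}\label{thm:cert}
Fix a metric space, a noise $\nu$, a radius $r>0$, a budget $N$ and $\kappa\in(0,1)$. There is a partial noise $\tilde\nu$ whose vote shares $\tilde p(x)=\int f\,d\tilde\nu_x$ have the following properties, for all $f$, $x$ and $x'$.
\begin{enumerate}
\item[(i)] $\displaystyle|\tilde p(x)-\tilde p(x')|\le4\sqrt{\frac{\dist(x,x')\ln(8N)}{\kappa r}}$.
\item[(ii)] If some $N$-query certifier for $\nu$ certifies level $b\ge1/2$ at radius $r$ on $(f,x)$, then $\tilde p(x)\ge e^{-\kappa}b$.
\item[(iii)] $\tilde p(x)\le\sup_{y\in B(x,r)}p(y)$.
\end{enumerate}
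If $\nu$ is additive, then so is $\tilde\nu$.
\end{theorem}

Proofs are given in Appendix~\ref{sec:proofs}. Property (i) is a first-order certificate. To see what it yields, suppose that a certifier reaches level $1/2+\gamma$ at radius $r$, and take $\kappa=\gamma/3$. Then $\tilde p(x)\ge1/2+2\gamma/3$ by (ii), so $\tilde p(x')>1/2$ whenever
\begin{equation}\label{eq:radius}
\dist(x,x')<\frac{\gamma^3\,r}{108\ln(8N)}.
\end{equation}
Estimating $\tilde p(x)$ from $O(\gamma^{-2}\log(1/\eta))$ independent samples gives a constant fraction of this radius, with failure probability $\eta$.

The new noise depends neither on $f$ nor on the certifier. Hence, on every data distribution, the first-order certified accuracy at the radius \eqref{eq:radius} is at least that of any $N$-query certifier at radius $r$ and level $1/2+\gamma$. Property (iii), applied to indicator functions, says that $\tilde\nu_x$ reaches no farther than the original noise does from points of $B(x,r)$.

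Some change of noise is unavoidable. For $\nu_x=\delta_x$ on a finite space, exhaustive search can certify a large radius, while $p(x)$ certifies nothing. Our construction uses a weighted \emph{power mean} of nearby noise distributions,
\begin{equation}\label{eq:mean}
u_\pi:=\Big(\sum_y\pi_y\,\nu_y^{1/(1+\theta)}\Big)^{1+\theta},\qquad\theta:=\frac{\kappa}{\ln(8N)} .
\end{equation}
At each $x$ we choose the weights $\pi$ to minimize the total mass of $u_\pi$ plus a penalty for distance from $x$. A sound certifier can rely only on the part of $\nu_y$ that its own queries cover, and for this value of $\theta$ the power mean keeps almost all of that part. It discards mass where the distributions $\nu_y$ are spread over so many disjoint regions that $N$ queries could not inspect them. Strict convexity then forces the minimizer to move slowly with $x$. The mean \eqref{eq:mean} is the one that appears in the information radius of \citet{sibson}.

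The theorem leaves room for larger gains when $\gamma$ is small. This agrees with the experiments of \citet{levine}, where the improvements occur mainly on inputs with small certificates.

\section{General Black-Box Defenses}\label{sec:def}

A black-box defense need not certify an average such as \eqref{eq:p}. It could search near $x$, combine votes nonlinearly, or certify a classifier that is defined only implicitly. To compare such a method with smoothing, we must tie its output to $f$ in some way, since otherwise it could ignore $f$. We require only that it succeed when $f$ makes no errors at all near $x$.

In this section $\cZ=\cX$. Let $\cD\subseteq\cX$ be any set of inputs, such as a data manifold. Give each $x\in\cD$ a Borel set $U(x)$ containing $x$.

\begin{definition}\label{def:defense}
An \emph{$N$-query defense} with radius $r$ and tolerance $U$ assigns an arbitrary classifier $g_f:\cX\to\{0,1\}$ to each hard base classifier $f$. It comes with an $N$-query algorithm that, given $x$, outputs a label or abstains. For all $f$, $x$ and $a\in\{0,1\}$:
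\begin{itemize}
\item (Soundness) If $g_f$ is not identically $a$ on $B(x,r)$, the output is $a$ with probability at most $1/3$.
\item (Completeness) If $x\in\cD$ and $f\equiv a$ on $U(x)$, the output is $a$ with probability at least $2/3$.
\end{itemize}
\end{definition}

A smaller tolerance is a stronger guarantee. For smoothing, $U(x)$ is a region that contains the noise. Write $U^t(x):=\bigcup_{y\in\cD\cap B(x,t)}U(y)$. We assume that these unions are Borel, as they are for open sets and in all the examples below.

\begin{theorem}\label{thm:def}
Suppose that a metric space admits an $N$-query defense with radius $r$ and tolerance $U$.
\begin{enumerate}
\item[(a)] There is an $18N$-query defense with the same radius and tolerance $U^{2r}$ that, on inputs in $\cD$, draws i.i.d.\ samples and outputs a label exactly when their vote is unanimous.
\item[(b)] There is a noise that is $\big(c\,r/\ln(2N)\big)$-stable on $\cD$ and has $\nu_x(U^{3r}(x))=1$ for all $x\in\cD$.
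\end{enumerate}
\end{theorem}

By (a), adaptivity and the positions of the votes do not increase the guaranteed radius. By (b), the ordinary majority-vote classifier with a first-order certificate loses only a logarithm. For example, let $U(x)=B(x,R)$. Wherever $f$ has margin $R+3r$, a constant number of samples certifies radius $c\,r/\ln(2N)$. This certificate also tolerates errors of $f$ on a constant fraction of the noise, which the original defense was not required to do.

The proof has two steps. Soundness forces the query distributions at nearby inputs to have overlap $\Omega(1/N)$. We then amplify an overlap of $\delta$ at distance $r$ to an overlap of $3/4$ at distance $\Omega(r/\log(1/\delta))$. The triangle inequality gives nothing in this direction, and the original distributions may overlap poorly even at very small distances. We therefore construct new ones, from points of nearly minimal norm in a Hilbert space.

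\section{Optimality of Gaussian Smoothing}\label{sec:gauss}

We now take $\cX=\cD=\R^d$.

\subsection{Arbitrary norms}

Let $T$ and $K$ be origin-symmetric convex bodies. The attack is measured in the norm $\|\cdot\|_T$ with unit ball $T$, and the tolerance is $U(x)=x+K$.

\begin{theorem}\label{thm:gauss}
Suppose that there is an $N$-query defense with radius $r$. Then there is a covariance $\Sigma\succ0$ such that $\epsilon\sim\cN(0,\Sigma)$ lies in $K$ with probability at least $0.99$, and the additive noise $\epsilon$ is $s$-stable for
\[
s=\frac{c\,r}{\ln(2N)\sqrt{\ln(2d)}} .
\]
\end{theorem}

Up to logarithmic factors, designing a black-box defense for a norm therefore amounts to choosing one covariance matrix and applying \eqref{eq:cohen} in the corresponding coordinates.

\subsection{Sharp bounds for $\ell_2$ and $\ell_\infty$ attacks}

\begin{theorem}\label{thm:sharp}
Measure the attack in $\ell_q$, where $2\le q\le\infty$, and put $\varrho:=r\,d^{1/2-1/q}$.
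\begin{enumerate}
\item[(a)] Let $U(x)$ be the Euclidean ball of radius $R$ around $x$. Every $N$-query defense with radius $r$ satisfies
\[
\frac{\varrho}{R+2\varrho}\le\sqrt{\frac{2\ln(3N)}{d}} .
\]
If $N\to\infty$ and $\ln N=o(d)$, the best possible radius is
\[
(1+o(1))\,R\,d^{1/q-1}\sqrt{2\ln N},
\]
and Gaussian smoothing with the certificate \eqref{eq:cohen} attains it.
\item[(b)] Let $\epsilon$ be any additive noise with $\Pr[\|\epsilon\|_2\le R]\ge3/4$. If an $N$-query certifier certifies level $1/2$ at radius $r$ on even one pair $(f,x)$, then
\[
\frac{\varrho}{R+\varrho}\le2\sqrt{\frac{\ln(64N)}{d}} .
\]
\end{enumerate}
\end{theorem}

Take $R=\sigma\sqrt d$ and $q=\infty$. Both parts say that a radius proportional to $\sigma$ costs $e^{\Omega(d)}$ queries. Thus no estimator can efficiently realize the escapes from the curse of dimensionality suggested by \citet{mohapatra} and \citet{dsrs}. For a numerical example, let $d=3\cdot224^2$ and $\sigma=0.25$. By (a), guaranteeing the $\ell_\infty$ radius $8/255$ takes more than $10^{300}$ queries.

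\section{Tightness}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Let $n\ge m\ge1$ be integers.
\begin{enumerate}
\item[(a)] On the Hamming cube $\{0,1\}^m$, take $\nu_x=\delta_x$, $N=2^m$ and $r=m/10$. Suppose that a partial noise has $\tilde p(x)\ge0.9$ whenever some $N$-query certifier certifies level $1$ at radius $r$ on $(f,x)$. Then $\tilde p(x)-\tilde p(x')\ge0.6$ for some $f$ and some $x,x'$ at distance $1$.
\item[(b)] On $\R^d=(\R^n)^m$, measure the attack in $\ell_1$ and let
\[
K=\Big\{(z_1,\dots,z_m):\sum_j\|z_j\|_\infty\le3m\Big\}.
\]
There is a defense with tolerance $x+K$, radius $m$ and $N=3\cdot16^m$ queries. However, let $\nu$ be any noise with $\nu_x(x+K)\ge0.99$ for all $x$. Then:
\begin{itemize}
\item $\nu$ is not $601$-stable.
\item If $\nu_x=\cN(x,\Sigma)$ is $s$-stable, then $s\le C/\sqrt{\ln(2d)}$.
\item If $\nu$ is additive and $n>3N$, no $N$-query certifier certifies level $1/2$ at radius $601$ on any $(f,x)$.
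\end{itemize}
\end{enumerate}
\end{theorem}

Part (a) shows that the factor $\ln N$ in Theorem~\ref{thm:cert} is needed. Part (b) does the same for Theorem~\ref{thm:def}(b), and for both factors of Theorem~\ref{thm:gauss} at once. Its last item exhibits a black-box defense that beats every certificate for every additive smoothing by a factor of order $\log N$, with the same number of queries.

\section{Conclusion}

We have shown that vote counting is within a logarithmic factor of every black-box certification method, in the two senses of Theorems~\ref{thm:cert} and~\ref{thm:def}, and that this factor is tight. A lower bound on stable noise in any metric space now yields a lower bound for all black-box defenses in that space.

These results concern queries. The noises that we construct need not be efficiently samplable, and the constants outside Theorem~\ref{thm:sharp} are far from practical. We have not optimized the power of $\gamma$ in \eqref{eq:radius}. Methods that read the weights of the model, such as Lipschitz networks, are outside our scope. It remains open which checkable properties of a base classifier allow more than a logarithmic gain over smoothing.

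\begin{thebibliography}{99}\small

\bibitem[Andoni et~al.(2015)]{andoni} A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In \emph{STOC}, 2015.

\bibitem[Awasthi et~al.(2012)]{awasthi} P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. In \emph{APPROX-RANDOM}, 2012.

\bibitem[Bizeul and Klartag(2025)]{bizeul} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

\bibitem[Blum et~al.(2020)]{blum} A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR}, 21, 2020.

\bibitem[Bobkov et~al.(2014)]{bcg} S. Bobkov, G. Chistyakov, and F. G\"otze. Fisher information and the central limit theorem. \emph{Probability Theory and Related Fields}, 159, 2014.

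\bibitem[Cohen et~al.(2019)]{cohen} J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.

\bibitem[Colbrook and Stepaniants(2026)]{colbrook} M. J. Colbrook and G. Stepaniants. An affine reverse Faber--Krahn inequality via information decay. arXiv:2611.02279, 2026.

\bibitem[Conroy and Filtser(2025)]{conroy} J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. In \emph{STOC}, 2025.

\bibitem[El~Alaoui and Montanari(2022)]{elalaoui} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory}, 68, 2022.

\bibitem[Eldan(2013)]{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 2013.

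\bibitem[Eldan and Lehec(2014)]{eldanlehec} R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, 2014.

\bibitem[Eldan et~al.(2020)]{emz} R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Annals of Probability}, 48, 2020.

\bibitem[Ettedgui et~al.(2022)]{ettedgui} R. Ettedgui, A. Araujo, R. Pinot, Y. Chevaleyre, and J. Atif. Towards evading the limits of randomized smoothing: a theoretical analysis. arXiv:2206.01715, 2022.

\bibitem[Guo et~al.(2026)]{guo} S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[Huang et~al.(2023)]{rsdel} Z. Huang, N. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, and B. Rubinstein. RS-Del: edit distance robustness certificates for sequence classifiers via randomized deletion. In \emph{NeurIPS}, 2023.

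\bibitem[Kornowski and Shamir(2022)]{kornowski} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{JMLR}, 23, 2022.

\bibitem[Kumar et~al.(2020)]{kumar} A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. In \emph{ICML}, 2020.

\bibitem[Lecuyer et~al.(2019)]{lecuyer} M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. In \emph{IEEE Symposium on Security and Privacy}, 2019.

\bibitem[Levine and Feizi(2020a)]{ablation} A. Levine and S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. In \emph{AAAI}, 2020a.

\bibitem[Levine and Feizi(2020b)]{wasserstein} A. Levine and S. Feizi. Wasserstein smoothing: certified robustness against Wasserstein adversarial attacks. In \emph{AISTATS}, 2020b.

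\bibitem[Levine et~al.(2020)]{levine} A. Levine, A. Kumar, T. Goldstein, and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.

\bibitem[Li et~al.(2022)]{dsrs} L. Li, J. Zhang, T. Xie, and B. Li. Double sampling randomized smoothing. In \emph{ICML}, 2022.

\bibitem[Mohapatra et~al.(2020)]{mohapatra} J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, and L. Daniel. Higher-order certification for randomized smoothing. In \emph{NeurIPS}, 2020.

\bibitem[Naor(2021)]{naor} A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

\bibitem[Paouris and Pathak(2026)]{paouris} G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

\bibitem[Sibson(1969)]{sibson} R. Sibson. Information radius. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 14, 1969.

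\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Yang et~al.(2020)]{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. In \emph{ICML}, 2020.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Query measures}

The \emph{query measure} of an algorithm on $(f,x)$ assigns to a set $A$ the expected number $Q(A)$ of queries that fall in $A$. Its total mass is at most $N$. We use the following standard observation.

\begin{lemma}\label{lem:hide}
If $f'=f$ outside $A$, then the probability of any output event differs by at most $Q(A)$ between $f$ and $f'$.
\end{lemma}
\begin{proof}
With the same random seed, the two runs agree unless the run on $f$ queries $A$. This has probability at most $Q(A)$.
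\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that a certifier certifies level $b$ at radius $r$ on $(f,x)$, with query measure $Q$. Let $y\in B(x,r)$. Then $\int_{A^c}f\,d\nu_y\ge b$ whenever $Q(A)<1/3$. In particular,
\begin{equation}\label{eq:cover}
\int f\min(\nu_y,4Q)\ge b .
\end{equation}
\end{lemma}
\begin{proof}
Set $f$ to zero on $A$. By Lemma~\ref{lem:hide}, the certifier still outputs $L\ge b$ with probability greater than $1/3$. By soundness, the modified classifier has vote share at least $b$ at $y$. For \eqref{eq:cover}, take $A=\{\nu_y>4Q\}$, which has $Q(A)\le1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

Let $\theta=\kappa/\ln(8N)<1$ and $\alpha=1/(1+\theta)$. For a finitely supported probability vector $\pi$ on $\cX$, define
\[
w_\pi:=\sum_y\pi_y\nu_y^\alpha,\qquad u_\pi:=w_\pi^{1+\theta},\qquad
F_x(\pi):=\int u_\pi+\frac2r\sum_y\pi_y\dist(x,y).
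\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
u_\pi\le\sum_y\pi_y\nu_y ,
\end{equation}
so $u_\pi$ is a measure of mass at most one. Call $\pi$ \emph{$\tau$-optimal for $x$} if $F_x(\pi)\le\inf F_x+\tau$.

\paragraph{Step 1: localization.}
Suppose that $\pi$ has mass $t$ outside $B(x,r)$, and let $\pi'$ be obtained by moving this mass to $x$. Then $w_{\pi'}\le w_\pi+t\nu_x^\alpha$, so
\[
\|w_{\pi'}\|_{1+\theta}\le\|w_\pi\|_{1+\theta}+t .
\]
Both norms are at most one. Hence $\int u_{\pi'}\le\int u_\pi+(1+\theta)t\le\int u_\pi+2t$. The penalty decreases by at least $2t$, so $F_x(\pi')\le F_x(\pi)$. Thus, for every $\tau>0$, some $\tau$-optimal vector is supported in $B(x,r)$.

\paragraph{Step 2: stability.}
Let $\pi$ and $\pi'$ be $\tau$-optimal for $x$ and $x'$, respectively. Put $s=\dist(x,x')$ and $\bar\pi=(\pi+\pi')/2$. Near-optimality gives
\[
F_x(\pi)+F_{x'}(\pi')\le F_x(\bar\pi)+F_{x'}(\bar\pi)+2\tau .
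\]
The triangle inequality gives
\[
\sum_y\bar\pi_y\big(\dist(x,y)+\dist(x',y)\big)\le\sum_y\pi_y\dist(x,y)+\sum_y\pi'_y\dist(x',y)+s .
\]
Combining these,
\begin{equation}\label{eq:gap}
\int(u_\pi+u_{\pi'}-2u_{\bar\pi})\le2(s/r+\tau).
\end{equation}

We bound the integrand from below. Let $a>a'\ge0$. On $(a',a]$, the second derivative of $t^{1+\theta}$ is at least $\theta(1+\theta)a^{\theta-1}$. Also, $a^{1+\theta}-a'^{\,1+\theta}\le(1+\theta)a^\theta(a-a')$. Therefore
\[
a^{1+\theta}+a'^{\,1+\theta}-2\Big(\frac{a+a'}2\Big)^{1+\theta}
\ge\frac{\theta(1+\theta)}4a^{\theta-1}(a-a')^2
\ge\frac\theta8\cdot\frac{(a^{1+\theta}-a'^{\,1+\theta})^2}{a^{1+\theta}} .
\]
Apply this pointwise to $w_\pi$ and $w_{\pi'}$, whose average is $w_{\bar\pi}$. With \eqref{eq:gap} and the convention $0/0=0$, we obtain
\[
\int\frac{(u_\pi-u_{\pi'})^2}{\max(u_\pi,u_{\pi'})}\le\frac{16}\theta(s/r+\tau).
\]
Since $\int u_\pi\le1$, Cauchy--Schwarz on the set $\{u_\pi>u_{\pi'}\}$ bounds $\int(u_\pi-u_{\pi'})_+$ by the square root of the right side. The same holds with $\pi$ and $\pi'$ exchanged. Thus, for every $f$ with values in $[0,1]$,
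\begin{equation}\label{eq:stable}
\Big|\int fu_\pi-\int fu_{\pi'}\Big|\le4\sqrt{(s/r+\tau)/\theta}.
\end{equation}

\paragraph{Step 3: the noise.}
Taking $x'=x$ in \eqref{eq:stable} shows that $u_\pi$ converges in total variation along any minimizing sequence for $F_x$, and that the limit does not depend on the sequence. Define $\tilde\nu_x$ to be this limit. Letting $\tau\to0$ in \eqref{eq:stable} proves (i). Step 1 and \eqref{eq:jensen} prove (iii). If $\nu$ is additive, translation carries minimizing sequences for $F_0$ to those for $F_x$. Uniqueness of the limit then shows that $\tilde\nu$ is additive.

\paragraph{Step 4: the certified level is retained.}
Let $Q$ be the query measure of the certifier in (ii). We have $\nu_y^\alpha(4Q)^{1-\alpha}\ge\min(\nu_y,4Q)$. For $\pi$ supported in $B(x,r)$, inequality \eqref{eq:cover} and H\"older's inequality therefore give
\[
b\le\int f\,w_\pi(4Q)^{1-\alpha}\le\Big(\int fu_\pi\Big)^\alpha(4N)^{1-\alpha}.
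\]
Since $(1-\alpha)/\alpha=\theta$ and $b\ge1/2$,
\[
\int fu_\pi\ge b\Big(\frac b{4N}\Big)^\theta\ge b\,(8N)^{-\theta}=e^{-\kappa}b .
\]
Passing to the limit along the sequence from Step 1 proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:def}}

Say that $x,x'\in\cD$ \emph{conflict} if $B(x,r)\cap B(x',r)\ne\emptyset$. Let $Q_x$ be the query measure of the defense on $(\mathbf 1_{U(x)},x)$. Let $Q'_x$ be its query measure on $(0,x)$, where $0$ is the zero classifier.

\begin{lemma}\label{lem:overlap}
If $x$ and $x'$ conflict, then $\int_{U(x)}\min(Q_x,Q'_{x'})\ge1/3$.
\end{lemma}
\begin{proof}
Let $S=U(x)\cap\{Q_x>Q'_{x'}\}$ and $f=\mathbf 1_S$. The integral equals $Q_x(U(x)\setminus S)+Q'_{x'}(S)$. Suppose that it is less than $1/3$. By completeness and Lemma~\ref{lem:hide}, the algorithm outputs $1$ on $(f,x)$ with probability greater than $1/3$. Likewise, it outputs $0$ on $(f,x')$ with probability greater than $1/3$. Soundness forces $g_f\equiv1$ on $B(x,r)$ and $g_f\equiv0$ on $B(x',r)$. These balls intersect, which is a contradiction.
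\end{proof}

Let $\omega_x$ be the restriction of $(Q_x+Q'_x)/(2N)$ to $U^{2r}(x)$, completed to a probability measure by an atom at $x$. If $x$ and $x'$ conflict, then $U(x)\subseteq U^{2r}(x)\cap U^{2r}(x')$. Hence
\begin{equation}\label{eq:delta}
\int\min(\omega_x,\omega_{x'})\ge\delta:=\frac1{6N}.
\end{equation}
Part (a) now follows from the next lemma.

\begin{lemma}\label{lem:unanimous}
Let $(\omega_x)_{x\in\cD}$ be probability measures with overlap at least $\delta$ for all conflicting pairs. Unanimous voting with $\lceil3/\delta\rceil$ samples from $\omega_x$ is a defense with radius $r$, for any tolerance $V$ such that $\omega_x(V(x))=1$.
\end{lemma}
\begin{proof}
The algorithm abstains outside $\cD$, and completeness is immediate. Let $p(x)=\int f\,d\omega_x$. Define $g_f(y)=1$ exactly when some $x\in\cD\cap B(y,r)$ has $p(x)>1-\delta/2$.

If $p(x)>1-\delta/2$, then $g_f\equiv1$ on $B(x,r)$. If $p(x)<\delta/2$, then every $x'$ conflicting with $x$ has $p(x')\le p(x)+1-\delta<1-\delta/2$, so $g_f\equiv0$ on $B(x,r)$. A label whose certificate would be false is therefore output with probability at most $(1-\delta/2)^{3/\delta}<1/3$.
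\end{proof}

We turn to part (b). Put $\phi_y=\sqrt{\omega_y}$, and let $\|\cdot\|$ denote the $L^2$ norm. The $\phi_y$ are nonnegative unit vectors. Any two points $y,y'\in\cD\cap B(x,r)$ conflict, so $\langle\phi_y,\phi_{y'}\rangle\ge\delta$ by \eqref{eq:delta}. Set
\[
\lambda:=\frac2r\ln\frac{512}{\sqrt\delta},\qquad s_0:=\frac1{256\lambda}\le\frac r2 .
\]
For $x\in\cD$ and a finitely supported probability vector $\pi$ on $\cD\cap B(x,r)$, define
\[
W_x(\pi):=\sum_y\pi_y\,e^{\lambda\dist(x,y)}\phi_y,\qquad v(x):=\inf_\pi\|W_x(\pi)\| .
\]
Expanding the squared norm gives
\begin{equation}\label{eq:norm}
\|W_x(\pi)\|\ge\sqrt\delta\,\sum_y\pi_y\,e^{\lambda\dist(x,y)} .
\end{equation}
Together with the choice $\pi=\delta_x$, this shows that $\sqrt\delta\le v(x)\le1$.

\paragraph{Step 1: localization.}
If $\|W_x(\pi)\|\le1$, then by \eqref{eq:norm} the mass of $\pi$ outside $B(x,r/2)$ is at most $e^{-\lambda r/2}/\sqrt\delta=1/512$. Delete this mass and renormalize. All the summands are nonnegative, so the norm grows by a factor of at most $512/511<e^{1/256}$. We can therefore fix $\pi^x$, supported in $\cD\cap B(x,r/2)$, such that
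\[
w_x:=W_x(\pi^x)\quad\text{satisfies}\quad\|w_x\|\le e^{1/256}v(x).
\]
Define $\nu_x:=w_x^2/\|w_x\|^2$. This is a probability measure, and it is concentrated on $U^{3r}(x)$.

\paragraph{Step 2: stability.}
Let $x,x'\in\cD$ have $\dist(x,x')\le s_0$, labeled so that $\|w_x\|\ge\|w_{x'}\|$. The vector $\bar\pi=(\pi^x+\pi^{x'})/2$ is supported in $B(x,r)$. By the triangle inequality, $0\le W_x(\bar\pi)\le e^{\lambda s_0}(w_x+w_{x'})/2$ pointwise. Hence
\[
\Big\|\frac{w_x+w_{x'}}2\Big\|\ge e^{-1/256}v(x)\ge e^{-1/128}\|w_x\| .
\]
Let $\beta=\int\sqrt{\nu_x\nu_{x'}}\ge0$, which is the cosine of the angle between $w_x$ and $w_{x'}$. The square of the left side is at most $\|w_x\|^2(1+\beta)/2$. Thus $(1+\beta)/2\ge e^{-1/64}$, and so $1-\beta\le1/32$. The standard inequality $\TV\le\sqrt{1-\beta^2}$ now gives
\[
\TV(\nu_x,\nu_{x'})\le\sqrt{2(1-\beta)}\le1/4 .
\]

\paragraph{Step 3: inputs outside $\cD$.}
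For $x'\notin\cD$, copy the noise of some point of $\cD$ within distance $s_0/2$. If there is no such point, use $\delta_{x'}$. When $x\in\cD$ and $x'\in B(x,s_0/2)$, the copied point lies within $s_0$ of $x$. So $\nu$ is $(s_0/2)$-stable on $\cD$, and $s_0/2\ge c\,r/\ln(2N)$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

We make the noise of Theorem~\ref{thm:def} additive, then bound its Fisher information, and finally compare it with a Gaussian. Below, $L$ is an origin-symmetric convex body and $\tau_v$ denotes translation by $v$. The Fisher matrix of a smooth density $\rho$ is $J(\rho)=\int_{\rho>0}\nabla\rho\,\nabla\rho^\top/\rho$.

\begin{lemma}\label{lem:additive}
Suppose that $\nu$ is $s$-stable and $\nu_x(x+L)=1$ for all $x$. Then some probability measure $\mu$ on $L$ has $\TV(\mu,\tau_v\mu)\le1/4$ for all $v\in sT$.
\end{lemma}
\begin{proof}
Put $\mu_x=\tau_{-x}\nu_x$, so that $\TV(\mu_x,\tau_v\mu_{x+v})\le1/4$ for $v\in sT$. Let $v_1,v_2,\dots$ be dense in $sT$. Let $\mu^{(n)}$ be the average of $\mu_x$ over $x=\sum_{i\le n}k_iv_i$, with $k$ uniform in $\{1,\dots,n\}^n$. Increasing one index $k_i$ by one changes this average by at most $1/n$ in total variation. Hence $\TV(\mu^{(n)},\tau_{v_i}\mu^{(n)})\le1/4+1/n$ for $i\le n$.

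Since $L$ is compact, a subsequence converges weakly to some $\mu$. Total variation is weakly lower semicontinuous. This gives the claim first for each $v_i$, and then for all $v\in sT$.
\end{proof}

The next step uses a theorem of \citet{bcg}. If three independent real random variables have densities with total variations $b_1,b_2,b_3$, then their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$. Here the total variation of a smooth density $g$ is $\int|g'|$.

\begin{lemma}\label{lem:fisher}
Given $\mu$ as in Lemma~\ref{lem:additive}, there is a smooth density $\rho$ supported in $12L$ with $v^\top J(\rho)v\le6$ for all $v\in sT$.
\end{lemma}
\begin{proof}
Let $\zeta$ be the law of $Z=\sum_{j\ge0}(2/3)^jX_j$, where the $X_j\sim\mu$ are independent. It is supported in $3L$. Moreover $\zeta=\mu*\zeta'$, where $\zeta'$ is the law of $2Z/3$.

Fix $v\in sT$ and put $\Delta(t)=\|\tau_{tv}\zeta-\zeta\|_1\le2$, where $\|\cdot\|_1$ is the total mass norm on signed measures. Let $\bar\mu=\int_0^1\tau_{tv}\mu\,dt$. Then $\|\mu-\bar\mu\|_1\le1/2$. Also $\partial_v\bar\mu=\mu-\tau_v\mu$ has norm at most $1/2$. The decomposition $\zeta=\bar\mu*\zeta'+(\mu-\bar\mu)*\zeta'$ therefore gives, for all $t>0$,
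\[
\Delta(t)\le\frac t2+\frac12\,\Delta\Big(\frac{3t}2\Big).
\]
Iterating and using $\Delta\le2$, we get $\Delta(t)\le\frac t2\sum_{j\ge0}(3/4)^j=2t$. Convolve $\zeta$ with a smooth density supported in $L$. The result is a smooth density $\rho_0$ on $4L$ with $\|\partial_v\rho_0\|_1\le2$ for every $v\in sT$.

Take $\rho=\rho_0*\rho_0*\rho_0$. For $v\neq0$, condition on the projections $Y_1,Y_2,Y_3$ of the three summands onto $v^\perp$. Parametrize each line by $t\mapsto Y_i+tv$, and let $b_i$ be the total variation of the conditional density of $t$. The $b_i$ are independent, and $\E b_i=\|\partial_v\rho_0\|_1\le2$ by Fubini's theorem. Fisher information is convex under mixtures, so the quoted theorem yields
\[
v^\top J(\rho)v\le\tfrac12\,\E(b_1b_2+b_1b_3+b_2b_3)\le6 .\qedhere
\]
\end{proof}

The last lemma is a Cram\'er--Rao inequality for an arbitrary norm. Its method is to compare Gaussian and non-Gaussian norms by stochastic localization, as \citet{eldanlehec}, \citet{bizeul} and \citet{paouris} do for log-concave measures. We add independent copies of the localization martingale, as in \citet{emz}. Log-concavity is not needed here.

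\begin{lemma}\label{lem:cr}
Let $\rho$ be a smooth density supported in $L$, with finite Fisher matrix $J$. For $G\sim\cN(0,I)$,
\[
\E\|J^{-1/2}G\|_L\le C\sqrt{\ln(2d)} .
\]
\end{lemma}
\begin{proof}
Compact support implies $J\succ0$, so after a linear change of variables we may assume $J=I$. Let $X\sim\rho$. The Cram\'er--Rao inequality gives $\operatorname{Cov}(X)\succeq I$. The support function of $L$ is therefore at least one on unit vectors, so $L$ contains the Euclidean unit ball.

Let $Y_t=tX+W_t$, where $W$ is an independent Brownian motion. Given the observations up to time $t$, the density of $X$ is proportional to $\rho(z)e^{\langle Y_t,z\rangle-t\|z\|_2^2/2}$. Denote its mean, covariance and Fisher matrix by $a_t$, $\Gamma_t$ and $J_t$. The basic identity of stochastic localization \citep{eldan,elalaoui} states that $da_t=\Gamma_t\,dB_t$, where $B$ is a Brownian motion in the filtration of $Y$.

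The logarithmic gradient of this conditional density at $X$ is $\nabla\ln\rho(X)+W_t$. Hence $\E J_t=(1+t)I$. Cram\'er--Rao, applied conditionally, gives $\Gamma_t^{-1}\preceq J_t$, so $\E\Gamma_t^{-1}\preceq2I$ for $t\le1$. Put $H_t=(I+\Gamma_t^{-1})^{-1}$. Then
\[
0\preceq H_t\preceq I,\qquad\E H_t\succeq\tfrac13I,\qquad\Gamma_t^2\succeq H_t^2\succeq\tfrac13H_t-\tfrac1{36}I .
\]
The middle inequality is operator convexity of the inverse. The last chain is checked on the eigenvalues of $\Gamma_t$.

Take $k=\lceil48\ln(2d)\rceil$ independent copies of the process, indexed by $i$. We use the matrix Chernoff bound \citep{tropp}: a sum of independent $d\times d$ matrices between $0$ and $I$, with mean at least $\lambda I$, has an eigenvalue below $\lambda/2$ with probability at most $de^{-\lambda/8}$. Apply it to the $H_{i,t}$ with $\lambda=k/3$. For each $t\le1$, except with probability $de^{-k/24}$,
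\[
S_t:=\sum_i\Gamma_{i,t}^2\succeq\chi I,\qquad\text{where }\chi:=k/36 .
\]

The martingale $M_t=\sum_i(a_{i,t}-a_0)$ starts at $0$, stays in $2kL$, and has quadratic variation $S_t\,dt$. Let $\psi$ be the squared Euclidean distance to $2kL$. It is convex and has a $2$-Lipschitz gradient. Define $\Psi(t,z)=\E\psi(z+\sqrt{\chi(1-t)}\,G)$. For $t<1$ we have $\partial_t\Psi=-\frac\chi2\Tr\nabla^2\Psi$ and $0\preceq\nabla^2\Psi\preceq2I$. By It\^o's formula,
\[
0=\E\psi(M_1)=\Psi(0,0)+\frac12\int_0^1\E\Tr\big[(S_t-\chi I)\nabla^2\Psi(t,M_t)\big]\,dt
\ge\Psi(0,0)-\chi d^2e^{-k/24}.
\]
In the last step, the trace is nonnegative when $S_t\succeq\chi I$, and is always at least $-2\chi d$.

Thus $\E\psi(\sqrt\chi\,G)\le\chi/4$. Since $L$ contains the unit ball, $\|z\|_L\le2k+\sqrt{\psi(z)}$. We conclude that $\sqrt\chi\,\E\|G\|_L\le2k+\sqrt\chi/2$, that is, $\E\|G\|_L\le12\sqrt k+1/2$.
\end{proof}

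We can now prove the theorem. First, $rT\subseteq K$. Indeed, if $v\in rT\setminus K$, then $v$ and $-v$ conflict while $v+K$ and $-v+K$ are disjoint. The classifier $\mathbf 1_{v+K}$ would then contradict Definition~\ref{def:defense}.

It follows that $U^{3r}(x)\subseteq x+4K$. Theorem~\ref{thm:def}(b) and Lemmas~\ref{lem:additive} and~\ref{lem:fisher} give a smooth density on $48K$ whose Fisher matrix satisfies
\[
v^\top Jv\le6\|v\|_T^2/s_1^2,\qquad s_1=c\,r/\ln(2N).
\]
By Lemma~\ref{lem:cr}, there is $h=O(\sqrt{\ln(2d)})$ with $\E\|J^{-1/2}G\|_K\le h/100$. Set $\Sigma=J^{-1}/h^2$. By Markov's inequality, $\epsilon\sim\cN(0,\Sigma)$ lies in $K$ with probability at least $0.99$. Finally,
\[
\TV\big(\cN(0,\Sigma),\cN(v,\Sigma)\big)\le\frac{\|\Sigma^{-1/2}v\|_2}{\sqrt{2\pi}}\le\frac{h\|v\|_T}{s_1},
\]
so this noise is $s_1/(4h)$-stable. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

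The argument is a Schur test with a Gaussian weight. Fix $\ell,R'>0$. Let $v$ be uniform on $\{\pm\ell/\sqrt d\}^d$, and put $h(z)=e^{-a\|z\|_2^2}$ with $a=d/(4R'^2)$. For $\|z\|_2\le R'$, the inequality $\cosh t\le e^{t^2/2}$ gives
\begin{equation}\label{eq:schur}
\E_v\frac{h(z-v)}{h(z)}=e^{-a\ell^2}\,\E_v e^{2a\langle z,v\rangle}
\le e^{-a\ell^2+2a^2\ell^2R'^2/d}=e^{-d\ell^2/(8R'^2)}=:\Lambda .
\end{equation}

\paragraph{Part (a), upper bound.}
Take $\ell=2\varrho$ and $R'=R+2\varrho$. Then $\|v\|_q=2r$, so $x$ and $x+v$ conflict. Define
\[
A(x,v):=\int_{\|z-x\|_2\le R'}\frac{h(z-x-v)}{h(z-x)}\,dQ_x(z),
\]
and define $A'(x,v)$ in the same way from $Q'_x$. By \eqref{eq:schur}, both have mean at most $N\Lambda$ over $v$.

Every $z\in U(x)$ is within $R'$ of both $x$ and $x+v$. In Lemma~\ref{lem:overlap}, use $2\min(Q_x,Q'_{x+v})\le tQ_x+Q'_{x+v}/t$ with $t=h(z-x-v)/h(z-x)$. This gives
\[
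\tfrac23\le A(x,v)+A'(x+v,-v).
\]
Average over $v$ and over $x$ in the grid $(\ell/\sqrt d)\{1,\dots,n\}^d$. The points $x+v$ lie in a grid with $(n+2)^d$ points, and $A'\ge0$. Hence
\[
\tfrac23\le N\Lambda\big(1+(1+2/n)^d\big).
\]
Letting $n\to\infty$ gives $\Lambda\ge1/(3N)$, which is the stated inequality. When $\ln N=o(d)$, it implies $\varrho\le(1+o(1))R\sqrt{2\ln(3N)/d}$.

\paragraph{Part (a), attainment.}
Let $\sigma=R/(\sqrt d+\sqrt{2\ln(3N)})$, and let $g_f$ be the Gaussian-smoothed classifier. Draw $N$ samples, and output a label when the vote is unanimous. Gaussian concentration gives $\Pr[\|G\|_2>\sqrt d+t]\le e^{-t^2/2}$. So all samples lie in $U(x)$ with probability at least $2/3$, which is completeness.

A label with vote share at most $3^{-1/N}$ is output with probability at most $1/3$. By \eqref{eq:cohen}, a label with a larger vote share is robust up to the $\ell_2$ radius
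\[
\sigma\Phi^{-1}(3^{-1/N})=(1-o(1))\,R\sqrt{2\ln N/d}.
\]
Since $\|z\|_2\le d^{1/2-1/q}\|z\|_q$, this matches the upper bound.

\paragraph{Part (b).}
Translate so that $x=0$, and take $\ell=\varrho$ and $R'=R+\varrho$. Then $\|v\|_q=r$. By \eqref{eq:cover} and the assumption on the noise,
\[
\frac14\le\int_{\|z-v\|_2\le R}\min(\nu_v,4Q).
\]
Pointwise,
\[
\min(\nu_v,4Q)\le2\sqrt{\nu_vQ}\le\frac1{\sqrt N}\,\frac{h(z-v)}{h(z)}\,Q+\sqrt N\,\frac{h(z)}{h(z-v)}\,\nu_v .
\]
In the first term, enlarge the domain of integration to $\|z\|_2\le R'$. In the second, substitute $z=v+\epsilon$. By \eqref{eq:schur}, each integral has mean at most $\sqrt N\Lambda$ over $v$. Thus $\Lambda\ge1/(8\sqrt N)$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

\paragraph{Part (a).}
Querying the whole cube certifies level $1$ on $(\mathbf 1_{B(x,r)},x)$. Hence $\tilde\nu_x(B(x,r))\ge0.9$ for every $x$. Each point of $B(x,r)$ agrees with $x$ in at least $90\%$ of the coordinates. So $\tilde\nu_x\{z:z_i=x_i\}$ has average at least $0.81$ over $x$ and $i$. Therefore some $x,x'$ that differ only in coordinate $i$ satisfy
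\[
\tilde\nu_x\{z_i=x_i\}+\tilde\nu_{x'}\{z_i=x'_i\}\ge1.62 .
\]
For $f=\mathbf 1\{z_i=x_i\}$, this gives $\tilde p(x)-\tilde p(x')\ge0.62$.

\paragraph{Part (b), the defense.}
Choose $(k_1,\dots,k_m)$ uniformly among the nonnegative integer vectors with sum at most $2m$. There are $\binom{3m}m\le8^m$ of them. Then draw block $j$ of the noise uniformly from $[-k_j-1,k_j+1]^n$, independently over $j$. This noise lies in $K$.

Let $\|v\|_1\le2m$, and consider the component with $k_j=\lfloor\|v_j\|_1\rfloor$. In block $j$, its overlap with its translate by $v$ is
\[
\prod_{i\le n}\Big(1-\frac{|v_{ji}|}{2(k_j+1)}\Big)\ge1-\frac{\|v_j\|_1}{2(k_j+1)}\ge\frac12 .
\]
The whole mixture therefore has overlap at least $16^{-m}$ with its translate. Lemma~\ref{lem:unanimous} provides the defense.

\paragraph{Part (b), the limits on smoothing.}
Draw $x$ uniformly from $\{0,601\}^d$, and then draw $Z\sim\nu_x$. When $Z-x\in K$, at most $1\%$ of its blocks have $\ell_\infty$ norm above $300$. So some block $j$ satisfies
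\begin{equation}\label{eq:block}
\Pr\big[\|Z_j-x_j\|_\infty>300\big]\le0.02 .
\end{equation}
Fix a coordinate $i$ in this block. There is a pair $x$ and $x'=x+601e_i$ for which the two conditional probabilities of this event sum to at most $0.04$. The event that coordinate $i$ of $Z$ is at most $300$ then shows $\TV(\nu_x,\nu_{x'})\ge0.96$. This proves the first item.

Suppose next that $\nu_x=\cN(x,\Sigma)$ is $s$-stable with $s>0$. Then $\Sigma$ is invertible. Since $2\Phi(1/2)-1>1/4$, we have $s^2(\Sigma^{-1})_{ii}\le1$ for every $i$. Each coordinate thus has conditional variance at least $s^2$ given all the others, and hence also given any subset of them. Exposing the coordinates of block $j$ one at a time, \eqref{eq:block} gives
\[
0.98\le\big(1-2\Phi(-300/s)\big)^n .
\]
So $\Phi(-300/s)\le1/(90n)$, and $s\le C/\sqrt{\ln(2n)}$. As $d\le n^2$, the second item follows.

Finally, let $\nu$ be additive, and suppose that level $1/2$ is certified at radius $601$ on $(f,x)$. For each coordinate $i$ of block $j$, let $A_i$ be the set of points $x+z$ such that coordinate $i$ of $z$ is at least $301$ and the other coordinates of $z$ in that block lie in $[-300,300]$. These $n$ sets are disjoint. By \eqref{eq:block}, $\nu_{x+601e_i}(A_i)\ge0.98$. Lemma~\ref{lem:cover} then forces $Q(A_i)\ge1/3$ for every $i$, so $N\ge n/3$. This proves the third item. \qed

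\end{document}
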